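# Repeating revisions: tight bounds for natural histories with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doxastic state can be stored as the history of the revisions that produced it. Liberatore proved lexicographic histories exponentially more compact than natural histories: the lexicographic order $[x_1,\ldots,x_n]$ takes $2^n-1$ natural revisions. This article determines how far that lower bound extends when a history may contain loops, written "repeat these revisions $k$ times". At every fixed positive nesting depth, the order takes size $2^{\Theta(\sqrt n)}$. Polynomial size is possible if and only if the allowed depth is $\Omega(n/\log^3 n)$. Both follow from an unconditional trade-off that fixes the logarithm of the size up to a constant factor at every depth. With no bound on depth, the comparison turns around. Every lexicographic history has an equivalent looped natural history of polynomial size, while the converse holds if and only if PSPACE has polynomial-size formulae. Loops add nothing to lexicographic histories.

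## 1 Introduction

The mountain pass is open, says the radio. It is snowing, says the baker. It is not, says the postman. The pass is closed, says the evening news. The next day, they all say it again.

Repetition makes no difference to lexicographic revision. It does to natural revision. After the first day the agent believes the pass closed and has no opinion on snow. After the second it also believes that it snows.

After a year, the agent need not remember over a thousand reports. Four reports and the number 365 give the same doxastic state.

Liberatore [Lib24] compared four ways of storing a doxastic state: an explicit list of comparisons, a formula for each level, a history of natural revisions and a history of lexicographic revisions. The last is the most compact. The separation from natural histories is a count of equivalence classes: $m$ natural revisions make at most $m+1$, while the lexicographic order $[x_1,\ldots,x_n]$ has $2^n$.

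This count charges a revision every time it occurs. If a repeated block is written only once, how much of the lower bound remains? The answer depends on how deeply the repetitions are nested.

| Allowed depth $d$ | Least size of a natural history for $[x_1,\ldots,x_n]$ |
|---|---|
| $0$ | $2^{\Theta(n)}$ [Lib24] |
| $1\le d\le n^{1/3}$ | $2^{\Theta(\sqrt{n/d})}$ |
| $\Omega(n/\log^3 n)$, and only then | polynomial |
| $n$ | $\Theta(n)$ |

The results are the following.

**The lower bound.** A history of $m\ge2$ written formulae and depth $d\ge1$ makes at most
$$2^{O(d\,\log^2 m\,\log(2+d/\log m))}$$
classes, no matter how large its formulae are or how many times its loops run.

**The matching construction.** A history for $[x_1,\ldots,x_n]$ meets the resulting size bound at every depth, up to a constant in the exponent and a factor polynomial in $n$.

**Fixed depth.** Looped natural histories of size $s$ and fixed positive depth translate into level orders of size $s^{O(\log s)}$. The order of the exponent is optimal.

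**Unbounded depth.** All lexicographic histories translate into looped natural histories of polynomial size. The opposite translation exists if and only if PSPACE has polynomial-size formulae.

```
explicit ---> level <---> natural ---> lexicographic ---> looped natural
                                   (with or without loops)
```
*Figure 1: translations of polynomial size. The last arrow is new; the others are from [Lib24].*

Section 2 defines looped histories. Section 3 bounds their number of classes and shows how to reach the bound. Section 4 compares them with the other representations. Section 5 discusses earlier work and Section 6 concludes. The proofs are in Appendix A.

## 2 Definitions

The alphabet is finite. A formula stands for its set of models, and a model for the conjunction of the literals it satisfies. Logarithms are in base two.

A doxastic state, or *order*, is a connected preorder on the models, seen as the sequence of its equivalence classes from the most to the least believed. A model is *ahead of* another if it is strictly more believed. The *void* order has one class. Two representations are *equivalent* if they give the same order on the same alphabet.

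### 2.1 The level, lexicographic and natural orders

These are as in [Lib24]. A *level order* lists a formula for each class.

**Definition 1.** The *lexicographic order* $[S_1,\ldots,S_k]$ puts $I$ ahead of $J$ if they differ on some $S_i$ and $I$ satisfies the first such formula.

It results from lexicographically revising the void order by $S_k,\ldots,S_1$.

**Definition 2.** The *natural revision* by a consistent formula $F$ moves the set $\min(F)$ of the most believed models of $F$ to a new first class. The other models keep their relative order. The revision is said to *promote* $\min(F)$.

Inconsistent revisions change nothing in [Lib24] and are left out.

### 2.2 The looped natural order

**Definition 3.** A *looped history* is a sequence of items. An item is a formula or a loop $(W)^k$, where $W$ is a nonempty looped history and $k\ge1$.

- Its *length* is the number of formulae written in it.
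- Its *depth* is the maximal number of nested loops.
- Its *size* is the total size of its formulae plus the number of binary digits of its exponents.
- Its *expansion* replaces every $(W)^k$ with $k$ copies of $W$.

The *looped natural order* results from naturally revising the void order by the formulae of the expansion.

Looped histories are written with semicolons, oldest revision first. Each revision of the expansion is a *step*. A *stretch* is a set of consecutive steps.

Loops are useless for lexicographic revision. If a formula occurs twice in $[S_1,\ldots,S_k]$, its second occurrence is never the first on which two models differ. Every exponent can therefore be replaced by one.

They are not useless for natural revision. Let $H_{n+1}$ be empty and

$$H_i=\neg x_i;\ (H_{i+1};\ x_i)^2. \tag{1}$$

This history promotes the $\neg x_i$ half of the first class and sorts it. It then promotes the $x_i$ half and sorts that. The final revision by $x_i$ changes nothing. As a result, $H_1$ produces $[x_1,\ldots,x_n]$ with $2n$ literals. Its depth is $n$.

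Four properties of natural revision are used throughout.

**Lemma 1.** *The following hold in every sequence of natural revisions.*

*(a) Classes split but never merge. Two models in the same class have so far been promoted by the same steps.*

*(b) If $I$ is not promoted in a stretch $A$ but is promoted later, the formula of the first such later step is satisfied by $I$ and by no model promoted in $A$.*

*(c) If a stretch $B$ immediately follows $A$ and uses only formulae used in $A$, every model promoted in $B$ is promoted in $A$.*

*(d) After a step that promotes a set $X$, the set $\min(F)$ becomes $X\cap F$ if this is not empty, and is unchanged otherwise. Starting from the void order, every promoted set is therefore a conjunction of formulae of the sequence.*

## 3 Classes

The number of classes is governed by the function

$$\varphi(d,\lambda)=d\,\lambda^2\log(2+d/\lambda).$$

### 3.1 How many classes a loop can make

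A loop may keep splitting classes for many iterations. By Lemma 1(c), a model to be promoted in a late iteration has to be promoted in all earlier ones. The plan is to measure how many such models each part of the body keeps in play.

Throughout this subsection, a loop $(W)^k$ is executed from an arbitrary order. The body $W$ has length at most $m$, with $m\ge2$, and depth at most $d$. The partition into classes after iteration $r$ is $\Pi_r$, the initial one is $\Pi_0$. The set of models promoted in iteration $r$ is $U_r$. Lemma 1(c) gives $U_1\supseteq U_2\supseteq\cdots$.

**Lemma 2.** *At most $m$ classes of $\Pi_{r-1}$ meet $U_r$. Every chain under strict inclusion of classes from $\Pi_0,\Pi_1,\ldots$ has at most $m+1$ members.*

Iteration $r$ is *splitting* if $\Pi_r\ne\Pi_{r-1}$. For each splitting iteration, a class $C_r\in\Pi_{r-1}$ that it splits and a *witness* $I_r\in C_r\cap U_r$ are fixed.

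**Definition 4.** A *window* is an interval of positions in the expansion of $W$; it recurs in every iteration. A window $A$ *carries* a set $\Sigma$ of splitting iterations if:

- the classes $C_r$ with $r\in\Sigma$ are pairwise disjoint, and
- for all $r<r'$ in $\Sigma$, the witness $I_{r'}$ is promoted in $A$ during iteration $r$.

The *load* $f(A)$ is the greatest size of a set that $A$ carries.

The central fact is that when a window is cut in two, one part retains a $1/(9m^3)$ fraction of its load.

**Lemma 3.** *If $A$ is a single step, then $f(A)\le m+2$. If $A$ is $A_1$ followed by $A_2$, then $f(A)\le 9m^3\max(f(A_1),f(A_2))$.*

A body without loops is reduced to a single step by about $\log m$ halvings. A body with loops may have an arbitrarily long expansion. Lemma 1(c) allows replacing all later iterations of an inner loop with one window that straddles its first two.

**Lemma 4.** *The loop has at most $2^{60\lambda^2\log(2+d/\lambda)}$ splitting iterations, where $\lambda=\log m$.*

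**Theorem 1.** *A looped natural order of length at most $m$, with $m\ge2$, and depth at most $d$ has at most $1+m\,2^{60\varphi(d,\log m)}$ classes.*

For $d=0$ this is the bound $m+1$ of [Lib24].

### 3.2 Revisions that choose

Reaching this bound requires different iterations to do different things. Natural revision can arrange that by itself. A few models are set aside as *tokens*, and the relative order of two tokens stores a bit.

A *bit program* is a sequence, possibly with loops, of assignments $u:=v\wedge w$. Here $v$ and $w$ are possibly negated bits other than $u$. Every Boolean circuit is computed by a loop-free bit program of proportional size.

**Definition 5.** A *menu history* is a looped history with *slots* in place of formulae. A slot comprises a list of formulae, its *menu*, and a bit program, its *controller*.

The bits of a controller are private, initially false, and kept from one run to the next. They include a *flag* for each formula of the menu. For the $e$-th execution of the slot, exactly one flag is true after $e$ runs of the controller, and the slot revises by the corresponding formula. The size of a menu history includes its menus and controllers.

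A step is *fresh* if it is the first execution of its slot, or if the models it promotes have already been promoted at or after the previous execution of its slot.

An ordinary formula is a slot with a one-formula menu. Its steps are fresh, because its previous execution promoted one of its models. A step that promotes part of the first class is also fresh, because the preceding step promoted that class.

**Lemma 5.** *Let $H$ be a menu history of depth $d$ whose controllers have depth at most $d'$. Let it be executed on the models of a formula $N$ only, from the void order, with all chosen formulae consistent with $N$ and all steps fresh. Assume that $\neg N$ has at least twice as many models as the controllers have bits.*

*Then some looped natural order of depth at most $d+d'$ orders the models of $N$ as $H$ does. Its size is polynomial in the sizes of $H$, $N$ and the alphabet. Each of its formulae is $N$, a disjunction of at most three models, or the disjunction of a model with $N\wedge F$ for a menu formula $F$.*

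### 3.3 Making many classes

Models over $x_1,\ldots,x_n$ are read as binary numbers, with $x_1$ most significant. A set is *sorted* if greater numbers are ahead of smaller ones, as in $[x_1,\ldots,x_n]$. A *cube* is the set of models having given values on a prefix of the variables.

A loop sorts a cube by counting through numbers of $h$ digits. The numbers not yet reached fall into $h$ sets, according to the first digit where they exceed the counter. All of these sets have to be promoted in every iteration.

The formula that promotes one of them must avoid those ahead of it. Avoiding the set of an earlier digit requires mentioning the current value of that digit, which multiplies the size of the menu. The following schedule keeps at most one such set in the way.

**Lemma 6.** *Let $g,t\ge1$, $q=2^t-1$ and $h=gt$. There is a looped sequence $Y$ of at most $4^gq$ slots, with depth $g(q-1)$ and all exponents two. Each slot has an index in $\{1,\ldots,h\}$. Each of its executions either calls that index or is idle, in the same way in every run of $Y$. The following hold.*

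*(i) Every index $i$ is called in each run. No smaller index is called before the first call of $i$ or after the last. At most one call of a smaller index lies between two consecutive calls of $i$.*

*(ii) When $Y$ is run repeatedly and a previously executed slot calls $i$, another call of $i$ lies strictly between the previous execution of the slot and this one.*

*(iii) Given a slot and the iteration numbers of the loops around it, time polynomial in $g$ and $q$ suffices to tell whether it is idle and to find the last smaller index called in the run, if any.*

With menus of size $2^{O(\lambda)}$, each digit may have $\lambda$ bits. Half of the available depth buys a schedule for about $\lambda\log(2+d/\lambda)$ digits. The other half nests about $d/2$ counters. The product of these three numbers is proportional to $\varphi(d,\lambda)$.

**Lemma 7.** *Let $1\le d\le n$, and let $\lambda$ be a positive integer with $\varphi(d,\lambda)\ge6n$. Every cube $C$ has a menu history of depth at most $d$ and size $n^{O(1)}2^{O(\lambda)}$, with loop-free controllers, that behaves as follows. Executed once, starting when $C$ is the first class, it promotes only models of $C$, sorts $C$, and makes only fresh steps.*

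## 4 Comparison

### 4.1 From lexicographic to looped natural orders

For $d\ge1$, the function $\lambda\log(2+d/\lambda)$ increases with $\lambda>0$. Therefore $\varphi(d,\cdot)$ increases from zero to infinity, and

$$\varphi(d,c\lambda)\ge c\,\varphi(d,\lambda)\qquad\text{for } c\ge1. \tag{2}$$

**Theorem 2.** *Let $n\ge2$ and $1\le d\le n$, and let $\Lambda>0$ be the solution of*
$$d\,\Lambda^2\log(2+d/\Lambda)=n.$$
*Every looped natural order of depth at most $d$ equivalent to $[x_1,\ldots,x_n]$ has length at least $2^{\Lambda/62}$. One of them has size $n^{O(1)}2^{O(\Lambda)}$. The constants do not depend on $n$ or $d$.*

**Corollary 1.** *For $1\le d\le n$, the least size of a looped natural order of depth at most $d$ equivalent to $[x_1,\ldots,x_n]$ is $2^{\Theta(\Lambda+\log n)}$. It is $2^{\Theta(\sqrt{n/d})}$ if $d\le n^{1/3}$. It is polynomial in $n$ if and only if $d=\Omega(n/\log^3 n)$.*

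With enough depth, all lexicographic orders translate. History (1) does not suffice for arbitrary formulae. One half of the first class may be empty, and the revision then reaches into some other class. Guards placed right behind the first class prevent this.

**Theorem 3.** *Every lexicographic order of $k$ formulae and size $s$ is equivalent to a looped natural order of depth at most $k$ and size $O(ks)$.*

This bounds the size of the translation, not the time to compute it.

### 4.2 From looped natural to level orders

Without loops, this translation is polynomial [Lib24]. One level of loops already makes it superpolynomial.

**Theorem 4.** *For every fixed $d\ge1$, every looped natural order of depth at most $d$ and size $s\ge2$ is equivalent to a level order of size $s^{O(\log s)}$. For arbitrarily large $s$, some of depth one require $s^{\Omega(\log s)}$ levels.*

### 4.3 From looped natural to lexicographic orders

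Counting classes cannot separate these two representations, since both make exponentially many. What separates them is the computation a loop performs.

**Lemma 8.** *For every language $L$ in PSPACE and every sufficiently large $n$, some looped natural order over $z,x_1,\ldots,x_n,y$ of size polynomial in $n$ puts the model $(0,x,1)$ ahead of $(0,x,0)$ exactly when $x\in L$. Its formulae are disjunctions of at most three conjunctions of literals.*

**Theorem 5.** *Looped natural orders are equivalent to lexicographic orders of polynomially bounded size if and only if every language in PSPACE has polynomial-size formulae.*

An unconditional separation would therefore prove that PSPACE lacks polynomial-size formulae. No assumption is needed for formulae of bounded *height*, the number of layers of unbounded conjunctions and disjunctions over literals.

**Corollary 2.** *There is a family of looped natural orders of size polynomial in $n$, with formulae of height two, such that for every fixed $c\ge2$ the equivalent lexicographic orders with formulae of height at most $c$ have size $2^{\Omega(n^{1/(c+2)})}$.*

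## 5 Related work

The closest work is that of Liberatore [Lib24]. It supplies the representations, their equivalence, the test order $[x_1,\ldots,x_n]$ and the method of counting classes.

Other articles by the same author concern histories written out in full. Inference from mixed histories is $\Delta^p_2$-complete [Lib21]. A repeated lexicographic revision is redundant, and redundancy in lexicographic histories is coNP-complete [Lib24b]. Comparing two models after natural revisions is $D^p$-hard [Lib25]. That hardness does not separate sizes, since loop-free natural histories have small lexicographic equivalents.

Boutilier [Bou96] showed that the beliefs after a sequence of natural revisions result from one revision by a conjunction. Lemma 1(d) is a form of this fact. Baltag and Smets [BS09] studied fixed points and cycles of iterated upgrades, including the natural one. Their question is whether a process stabilizes. The question here is how many classes it makes.

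Comparing representations by size through nonuniform complexity follows Cadoli, Donini, Liberatore and Schaerf [CDLS00]. Jumps in complexity on compressed sequences are familiar from string algorithms [Loh12].

Halving at a polynomial cost is the shape of the quasi-polynomial bounds of Gusfield [Gus80] for parametric shortest paths and of Kalai and Kleitman [KK92] for diameters of polyhedra. Lemma 3 establishes a recurrence of this shape for natural revision. The ruler word in the proof of Lemma 6 is the classical sequence of moves of the Tower of Hanoi.

Corollary 2 uses Håstad's theorem [Hås86]: for fixed $t\ge2$, circuits of $t$ layers of unbounded conjunctions and disjunctions need size $2^{\Omega(n^{1/(t-1)})}$ to compute the parity of $n$ bits.

## 6 Conclusions

Are lexicographic histories more compact than natural ones? They are when every revision is written down. For $[x_1,\ldots,x_n]$, the advantage survives every fixed nesting of repetitions, although it drops from $2^{\Theta(n)}$ to $2^{\Theta(\sqrt n)}$. It becomes polynomial at depth $\Theta(n/\log^3 n)$. With unbounded depth natural histories are the more compact, unless PSPACE has polynomial-size formulae.

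Two questions remain. The lower bound applies to every order with many classes, but the matching construction is for $[x_1,\ldots,x_n]$. Whether depth $O(k/\log^3k)$ gives polynomial size for every lexicographic order of $k$ formulae is not settled here. The other question is the corresponding trade-off for other operators, such as restrained revision, and for mixed histories.

## A Proofs

### Lemma 1

*Proof.* (a) A step by $F$ promotes $C\cap F$ for one class $C$, and separates it from $C\setminus F$. The other classes remain. A step that promotes only one of two models leaves them in different classes from then on.

(b) At the end of $A$, the models promoted in $A$ are ahead of $I$. They stay so until $I$ is promoted. At that step $I$ is a most believed model of the formula, so none of them satisfies it.

(c) If a model were promoted in $B$ and not in $A$, part (b) would give a formula used in $B$ with no model promoted in $A$. That formula is also used in $A$, where it promotes some of its models.

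(d) The set $X$ becomes the first class. If it misses $F$, the relative order of the models of $F$ is unchanged. In the void order, $\min(F)=F$. ∎

### Lemma 2

*Proof.* The models promoted by a history of length $\ell$ lie in at most $\ell$ classes of the order it starts from. This holds for a formula. It is preserved by concatenation, because later classes are subsets of earlier ones. It is preserved by loops, because every model promoted by a loop is promoted in its first iteration. This proves the first claim.

If $C'\subsetneq C$ are classes at different times, then $C$ was split by a formula of $W$, and $C'$ lies in one of the two parts. That formula is constant on $C'$ and not on $C$. The set of formulae of $W$ that are constant on a class thus grows strictly down a chain. It has between $0$ and $m$ members. ∎

### Lemma 3

*Proof.* **A single step.** Let $A$ carry $r_1<\cdots<r_K$. For $i<K$, the witnesses $I_{r_{i+1}},\ldots,I_{r_K}$ are promoted by the same step of iteration $r_i$. They therefore lie in one class $B_i$ of $\Pi_{r_i-1}$. All $B_i$ contain $I_{r_K}$, so $B_1\supseteq\cdots\supseteq B_{K-1}$.

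For $i+1<K$, the sets $B_{i+1}$ and $C_{r_{i+1}}$ are classes of the same partition. They differ, since only the first contains $I_{r_K}$. Hence $I_{r_{i+1}}\in B_i\setminus B_{i+1}$. The chain is strict, and Lemma 2 gives $K-1\le m+1$.

**Two parts.** Let $A$ carry $\Sigma$. Each iteration in $\Sigma$ receives a label and a color. Those sharing both will be carried by one part.

*Labels.* A set is *safe for* $r\in\Sigma$ if every witness $I_{r'}$ in it with $r'\in\Sigma$ and $r'>r$ is promoted in both $A_1$ and $A_2$ during iteration $r$. The class $C_r$ is safe for $r$, since it contains no such witness.

Let $b(r)\le r-1$ be the least index such that the class of $I_r$ in $\Pi_{b(r)}$ is safe for $r$. Let $X_r$ be this class. By minimality, $\Pi_{b(r)}$ is the first partition having $X_r$ as a class. Thus $b(r)$ depends only on the set $X_r$.

If $b(r)=0$, the label of $r$ is $0$. Otherwise, let $Z_r$ be the class of $I_r$ in $\Pi_{b(r)-1}$. It is not safe for $r$. It therefore contains a later witness that is not promoted in $A_e$ during iteration $r$, for some $e\in\{1,2\}$. That witness is promoted in its own iteration. Lemma 1(b) gives a formula $F$ of $W$ such that:

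1. $F$ has a model in $Z_r$;
2. no model of $F$ is promoted in $A_e$ during iteration $r$.

The label of $r$ is $(e,F)$. There are at most $2m+1$ labels.

*Colors.* Each distinct set $X$ among the $X_r$ is given the interval $[b,l]$. Here $b$ is the first index with $X\in\Pi_b$, and $l$ is the greatest $r\in\Sigma$ with $X_r=X$. Then $b<l$, and the interval contains every $r$ with $X_r=X$. Since $X$ contains $I_l$, it meets each of $U_1,\ldots,U_l$.

The intervals containing an integer $t$ are of two kinds.

- If $b=t$, then $X$ is a class of $\Pi_t$ that meets $U_{t+1}$. By Lemma 2 there are at most $m$ such sets.
- If $b<t$, then $X$ is a union of classes of $\Pi_{t-1}$. It includes one of the at most $m$ that meet $U_t$. The sets $X$ including a given class form a chain. By Lemma 2 there are at most $m(m+1)$ such sets.

No point is in more than $m(m+2)$ intervals. Greedy coloring by increasing left endpoint uses at most $m(m+2)$ colors and makes intervals of the same color disjoint. Iteration $r$ takes the color of $X_r$.

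*Conclusion.* Since $(2m+1)m(m+2)\le9m^3$, some $\Sigma'\subseteq\Sigma$ of size at least $|\Sigma|/(9m^3)$ has a single label and a single color. Let $r<r'$ be in $\Sigma'$.

If $X_r=X_{r'}$, then $I_{r'}$ lies in a set that is safe for $r$. It is promoted in both parts during iteration $r$.

Otherwise the two intervals are disjoint. One contains $r$ and the other $r'$, so $b(r')>r$. The common label is then some $(e,F)$. Property 1 for $r'$ gives a model $J\in F\cap Z_{r'}$. Property 2 for $r$ says that $J$ is not promoted in $A_e$ during iteration $r$. The models $J$ and $I_{r'}$ are in the same class of $\Pi_{b(r')-1}$, and $b(r')-1\ge r$. By Lemma 1(a), $I_{r'}$ is not promoted there either. It is promoted in $A$, hence in $A_{3-e}$.

So $A_{3-e}$ carries $\Sigma'$ if the label is $(e,F)$, and both parts do if it is $0$. ∎

### Lemma 4

*Proof.* Let $c=9m^3$. Let $\Delta$ be the least power of two with $\Delta\ge\max(1,d/\lambda)$, and let $M=c^{\log(4\Delta)}$. By repeated use of Lemma 3, a window made of at most $4\Delta$ consecutive windows has load at most $M$ times the greatest of their loads. Empty windows are dropped throughout.

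**Claim.** If a window $A$ spells the expansion of a looped history $V$ of length $\ell\ge1$ and depth $\delta$, then
$$f(A)\le(m+2)\,M^{2(\log\ell+\delta/\Delta)}.$$

The proof is by induction on $\ell+\delta$. If $\ell=1$, every model promoted in $A$ is promoted by its first step, by Lemma 1(c). Hence $f(A)\le m+2$.

Let $\ell\ge2$ and $V_0=V$. As long as $i<\Delta$ and some item of $V_i$ is a loop of length greater than $\ell/2$, write
$$V_i=L_i;\ (V_{i+1})^{k_{i+1}};\ R_i.$$
Let this stop at $V_j$. The *pieces* are all $L_i$ and $R_i$, which have length below $\ell/2$, together with the following.

- If $j=\Delta$, the history $V_j$ is a piece. Its depth is at most $\delta-\Delta$.
- If $j<\Delta$, all items of $V_j$ have length at most $\ell/2$. It is cut into three pieces: the item containing its middle formula, what precedes it and what follows it. Each has length at most $\ell/2$.

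There are at most $2\Delta+1$ pieces. On each, the quantity $\log\ell+\delta/\Delta$ drops by at least one. By induction, every window spelling a piece has load at most
$$\beta=(m+2)\,M^{2(\log\ell+\delta/\Delta-1)}.$$

Let $T_i$ stand for $k_i-1$ copies of $V_i$. The window $A$ spells
$$L_0\cdots L_{j-1}\ V_j\ T_j\,R_{j-1}\,T_{j-1}\cdots T_1\,R_0.$$
It comprises at most $3\Delta+1\le4\Delta$ windows, each a piece or some $T_i$.

If $T_i$ is not empty, it is immediately preceded by a complete execution of $V_i$. That execution ends with $V_jR_{j-1}\cdots R_i$, and $T_i$ begins with $L_i\cdots L_{j-1}$. Together they form a window
$$B_i=V_j\,R_{j-1}\cdots R_i\,L_i\cdots L_{j-1},$$
which is just $V_j$ when $i=j$. This window uses every formula of $V_i$, and the rest of $T_i$ immediately follows it. By Lemma 1(c), in each iteration every model promoted in $T_i$ is promoted in $B_i$.

Since $B_i$ is made of at most $4\Delta$ pieces, $f(T_i)\le f(B_i)\le M\beta$. Therefore $f(A)\le M^2\beta$, which is the claim.

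**Counting.** Let $K$ be the number of splitting iterations. Their classes $C_r$ are distinct, and any two are nested or disjoint. By Lemma 2, each is strictly contained in at most $m$ of the others. Those contained in equally many are pairwise disjoint. So at least $K/(m+1)$ of them are pairwise disjoint. The whole body carries their iterations, because $I_{r'}\in U_{r'}\subseteq U_r$ for $r<r'$. The claim gives
$$K\le(m+1)(m+2)\,c^{\,2\log(4\Delta)(\lambda+d/\Delta)}.$$

Now $d/\Delta\le\lambda$ and $4\Delta\le\max(4,8d/\lambda)\le(2+d/\lambda)^2$. Since $m\ge2$, also $c\le m^7$ and $(m+1)(m+2)\le m^4$. Hence
$$\log K\le4\lambda+56\lambda^2\log(2+d/\lambda)\le60\lambda^2\log(2+d/\lambda).\qquad∎$$

### Theorem 1

*Proof.* Let $K$ be the bound of Lemma 4. A part of the history with length $\ell$ and depth $\delta$ adds at most $\ell K^\delta$ classes to any order it starts from. Indeed, a formula adds at most one, and a concatenation adds the sum of its parts. A loop adds classes in at most $K$ iterations, each adding at most $\ell K^{\delta-1}$ by induction. The void order has one class, so the total is at most $1+mK^d$. ∎

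### Lemma 5

*Proof.* **Bits.** Each bit $u$ receives two tokens $u^+$ and $u^-$. The tokens are distinct models of $\neg N$. The bit is true when $u^+$ is ahead of $u^-$. The token that is ahead is its *leader*, and promoting the leader preserves the value. For a negated bit the two tokens swap names.

The assignment $u:=v\wedge w$ becomes
$$u^+;\quad u^-;\quad v^+\vee v^-;\quad w^+\vee w^-;\quad v^-\vee w^-\vee u^+.$$

The first two steps make $u$ false and put $u^+$ ahead of all tokens of $v$ and $w$. The next two promote the leaders of $v$ and $w$. If both are true, $v^-$ and $w^-$ are still behind $u^+$, and the last step promotes $u^+$. Otherwise it promotes one of those leaders again. Thus $u$ takes the value $v\wedge w$. The other bits and the order on $N$ are unchanged. Loops of bit programs remain loops.

**The history.** It starts with a prefix comprising $u^+;u^-$ for every bit, one run of every controller, and a revision by $N$. Then comes $H$, with every slot replaced by:

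1. the two revisions $u^+\vee u^-;\ (N\wedge F)\vee u^-$ for each formula $F$ of its menu, where $u$ is the flag of $F$;
2. its controller;
3. a revision by $N$.

By induction on the steps of $H$, each execution of this block has the same effect on $N$ as the step of $H$. It also leaves the flags ready for the next execution, and ends by promoting the set that $H$ promotes.

If a flag $u$ is false, both of its revisions promote $u^-$.

If $u$ is true, the first promotes $u^+$. Let $X=\min(N\wedge F)$ be the set that $H$ promotes. The token $u^-$ has not been promoted since the end of the last run of this controller. The set $X$ has been promoted since then:

- at the first execution of the slot, by the revision by $N$ that ends the prefix, which promotes all of $N$;
- at a later execution, by the revision by $N$ that ends the block of the earlier step given by freshness.

So $X$ is ahead of $u^-$, and the second revision promotes exactly $X$.

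Part 1 changes no bit. Part 2 promotes only tokens and computes the next flags. Part 3 promotes $X$ again. The claims on depth, size and form of the formulae follow from the construction. ∎

### Lemma 6

*Proof.* The sequence is $Y=Y_g$, where $Y_0$ is empty and $Y_\gamma$ uses the greatest $\gamma t$ indexes. The $t$ indexes added by $Y_\gamma$ are called *new*. They are smaller than the old ones.

The ruler word on the new indexes is defined by $Z_i=i$ for the greatest and $Z_i=Z_{i+1}\,i\,Z_{i+1}$ for the others. Let $z_1\cdots z_q$ be the word of the least. For each new $i$, its letters that are at most $i$ alternate between $i$ and smaller letters, beginning and ending with $i$. Define

$$E_0=Y_{\gamma-1},\qquad E_k=(E_{k-1};\ s_k)^2\quad(0<k<q),$$
$$V=E_{q-1};\ s_q;\ Y_{\gamma-1},\qquad Y_\gamma=V;\ V.$$

Every written copy of a slot is a separate slot. The slot $s_k$ has index $z_k$. It calls it at its first execution in each run of its copy of $V$, and is idle at the others.

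The length satisfies $\ell_\gamma=4\ell_{\gamma-1}+2q$, so $\ell_g\le4^gq$. Each stage adds $q-1$ to the depth. The calls in a run of $V$ have the form
$$Y_{\gamma-1}^+\ z_1\ Y_{\gamma-1}^+\ z_2\ \cdots\ Y_{\gamma-1}^+\ z_q\ Y_{\gamma-1},$$
where $^+$ means one or more runs. A run separates $z_k$ from $z_{k+1}$ because of the second iteration of $E_k$.

(i) For a new index, this follows from the alternation in the ruler word. For an old index, it holds within each run of $Y_{\gamma-1}$ by induction. At most one call lies between two consecutive such runs, and none before the first or after the last.

(ii) When $s_k$ calls its index, its previous execution was in the previous run of its copy of $V$. The other copy of $V$ has run completely in between, and has called $z_k$. For the slots inside a copy of $Y_{\gamma-1}$, the property holds by induction.

(iii) A run is described by a word with one letter per execution: the index called, or $\bullet$ if idle. This word is derived by an acyclic grammar of $O(gq)$ rules, namely at each stage

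$$Y_\gamma\to VV,\qquad V\to E_{q-1}z_qY_{\gamma-1},\qquad E_0\to Y_{\gamma-1},\qquad E'_0\to Y_{\gamma-1},$$
$$E_k\to E_{k-1}z_kE'_{k-1}\bullet,\qquad E'_k\to E'_{k-1}\bullet E'_{k-1}\bullet.$$

Let $i$ be the index of the given slot. For each nonterminal, the length of its word and its last letter smaller than $i$ are computed bottom-up. The position of an execution follows from these lengths and the iteration numbers. One descent of the grammar finds the letter at that position and the last letter smaller than $i$ before it. ∎

### Lemma 7

*Proof.* **Parameters.** Let $p=\lceil d/2\rceil$, $g=\lambda$ and $t=\lfloor\log(2+\lfloor d/2\rfloor/\lambda)\rfloor\ge1$. Let $q$, $h$ and $Y$ be as in Lemma 6. The depth of $Y$ is $\lambda(2^t-2)\le\lfloor d/2\rfloor$.

Since $2+d/\lambda\le2(2+\lfloor d/2\rfloor/\lambda)<2^{t+2}$, it holds that $\log(2+d/\lambda)\le3t$. Therefore
$$p\,h\,\lambda\ge\varphi(d,\lambda)/6\ge n.$$
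The free variables of the cube are divided, in order, into $p$ blocks of $h$ *digits*. Each digit comprises at most $\lambda$ variables. An empty digit has the single value zero.

**The history.** It is $Q_1$, where $Q_{p+1}$ is empty and
$$Q_\kappa=(D_1;\ \ldots;\ D_h;\ Q_{\kappa+1};\ Y)^{B_\kappa}.$$
Here $B_\kappa$ is the number of values of block $\kappa$, and each $Q_\kappa$ has its own slots $D_i$ and its own copy of $Y$.

Let $\xi_1,\ldots,\xi_h$ be the digits of block $\kappa$. The iterations are numbered by its values $a=(a_1,\ldots,a_h)$ in increasing order. In iteration $a$:

- $D_i$ chooses the formula $\xi_i=a_i$;
- a slot of $Y$ with index $i$ chooses $\mathsf{true}$ if it is idle or $a_i$ is the greatest value of $\xi_i$;
- otherwise that slot chooses $\xi_i>a_i\wedge\xi_j=a_j$, where $j$ is the last smaller index called in this run of $Y$; the second conjunct is omitted if there is none.

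**Size.** The depth is at most $p+\lfloor d/2\rfloor=d$. There are at most $p(h+4^\lambda q)$ slots, with $q\le n+1$. Each menu has $O(h4^\lambda)$ formulae of size $O(\lambda)$.

All exponents are powers of two. The number of earlier executions of a slot, written in binary, is therefore the concatenation of the iteration numbers of the loops around it. It has at most $n+d$ bits. The controller keeps this number, computes the flags from it by a circuit, and increments it. By Lemma 6(iii), it can be loop-free and of size $n^{O(1)}2^{O(\lambda)}$.

**Sorting.** The following is proved by downward induction on $\kappa$. If the first class is a cube $C$ whose free variables are blocks $\kappa,\ldots,p$, then $Q_\kappa$ promotes only models of $C$, sorts $C$ and makes only fresh steps. This is trivial for $\kappa=p+1$.

Let $C_a$ be the part of $C$ where block $\kappa$ has value $a$, and let
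$$P_i(a)=\{I\in C\mid \xi_1=a_1,\ldots,\xi_{i-1}=a_{i-1},\ \xi_i>a_i\}.$$
This set is empty exactly when $a_i$ is the greatest value of $\xi_i$. The invariant is that after iteration $a$ the order begins with the classes $P_h(a),\ldots,P_1(a)$, omitting the empty ones. They are followed by the sorted sets $C_a,C_{a-1},\ldots,C_0$.

For $a=0$, the steps $D_1,\ldots,D_h$ successively leave behind $P_1(0),\ldots,P_h(0)$.

For $a>0$, let $e$ be the digit that increases from $a-1$ to $a$. The sets $P_i(a-1)$ are empty for $i>e$ and equal to $P_i(a)$ for $i<e$. The first class is $P_e(a-1)$. The steps $D_i$ with $i<e$ promote it whole. The others successively leave behind $P_e(a),\ldots,P_h(a)$.

In both cases the order now begins with $C_a,P_h(a),\ldots,P_1(a)$, and $Q_{\kappa+1}$ sorts $C_a$.

In the run of $Y$, revisions by $\mathsf{true}$ change nothing. Every call of an index $i$ with $P_i(a)\ne\emptyset$ promotes exactly $P_i(a)$, by induction on the calls. Indeed, by Lemma 6(i), the models ahead of $P_i(a)$ lie in $C_a$, in sets $P_l(a)$ with $l>i$, or in $P_j(a)$ for the last smaller index $j$ called. The first two kinds falsify $\xi_i>a_i$. The third falsifies $\xi_j=a_j$. The whole class $P_i(a)$ satisfies both.

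By Lemma 6(i) again, the last calls of the indexes come in the order $1,\ldots,h$. This establishes the invariant. After the last iteration all $P_i$ are empty and $C$ is sorted.

**Freshness.** The steps $D_i$ and the revisions by $\mathsf{true}$ promote part of the first class, and are fresh. What remains is a call that promotes $P_i(a)$, made by a previously executed slot.

- If the previous execution is in the same iteration, the intermediate call given by Lemma 6(ii) promoted $P_i(a)$.
- If it is earlier and either $a=0$ or $i\ge e$, then $P_i(a)$ is part of the first class at the start of the iteration. That class was promoted by the last step before the iteration, which is at or after the previous execution.
- If it is earlier, $a>0$ and $i<e$, then it is in iteration $a-1$, and $P_i(a)=P_i(a-1)$. The intermediate call promoted this set, in whichever of the two iterations it lies. ∎

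### Theorem 2

*Proof.* **Lower bound.** The order has $2^n\ge4$ classes, so the length $m$ is at least two. Let $\lambda=\log m$. Since $\varphi(d,\lambda)\ge\lambda\ge1$, Theorem 1 and (2) give
$$n\le1+\lambda+60\varphi(d,\lambda)\le62\varphi(d,\lambda)\le\varphi(d,62\lambda).$$
Hence $\Lambda\le62\lambda$.

**Upper bound.** Let $\lambda=\lceil6\Lambda\rceil$, so that $\varphi(d,\lambda)\ge6n$ by (2). For $1\le i\le n$, let $K_i$ be the cube $x_1\wedge\cdots\wedge x_{i-1}\wedge\neg x_i$. *Phase $i$* is the revision by $K_i$ followed by the menu history that Lemma 7 gives for $K_i$.

Let $2^\tau$ be the least power of two that is at least twice the number of bits in all $n$ phases. It is at most $n^{O(1)}2^{O(\lambda)}$. If $\tau\ge n$, revising by all models in increasing order is within the claimed size.

Otherwise, let $N=\neg(x_1\wedge\cdots\wedge x_{n-\tau})$, the union of $K_1,\ldots,K_{n-\tau}$. Phases $1,\ldots,n-\tau$ are executed on $N$ in this order. When phase $i$ starts, no model of $K_i$ has been promoted. Its first step therefore makes $K_i$ the first class, and the rest sorts it. The numbers in $K_i$ exceed those in $K_{i-1}$, so $N$ ends up sorted. All steps are fresh.

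The formula $\neg N$ has $2^\tau$ models, enough for Lemma 5. That lemma gives a looped history of depth at most $d$ that sorts $N$. The models of $\neg N$ are the greatest numbers. Appending them in increasing order completes $[x_1,\ldots,x_n]$. The size is $n^{O(1)}2^{O(\Lambda)}$. ∎

### Corollary 1

*Proof.* Every variable occurs in the history, as otherwise two models would never be separated. The size is thus at least $n$. Together with Theorem 2, this gives $2^{\Theta(\Lambda+\log n)}$.

If $d\le n^{1/3}$, then $\lambda=\sqrt{n/d}$ satisfies $\lambda\ge n^{1/3}\ge d$. Hence $n\le\varphi(d,\lambda)\le n\log3$. By (2), $\lambda/\log3\le\Lambda\le\lambda$.

If the size is polynomial, then $\varphi(d,c\log n)\ge n$ for a constant $c\ge1$. Since $d\le n$, the left side is $O(d\log^3n)$. Conversely, if $d=\Omega(n/\log^3n)$, then $\log(2+d/\log n)=\Omega(\log n)$. So $\varphi(d,\log n)=\Omega(n)$, and (2) gives $\Lambda=O(\log n)$. ∎

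### Theorem 3

*Proof.* Each class of $[S_1,\ldots,S_k]$ is a conjunction of the $S_i$, some negated, and has size $O(s)$. If there are at most $k$ classes, revising by them from last to first suffices.

Otherwise, the first $k$ classes $G_1,\ldots,G_k$ are the guards. The other models are those of a formula $N=N_1$ of size $O(s)$. It is defined by $N_{k+1}=\mathsf{false}$, by $N_i=\neg S_i\vee N_{i+1}$ if $G_k$ satisfies $S_i$, and by $N_i=\neg S_i\wedge N_{i+1}$ otherwise.

Let $H_{k+1}$ be empty and
$$H_i=G_i;\ N;\ (N\wedge\neg S_i)\vee G_i;\ \big(N;\ H_{i+1};\ (N\wedge S_i)\vee G_i\big)^2.$$
All these formulae are constant on each guard, so guards are never split.

**Claim.** If $C=\min(N)$ when $H_i$ starts, then $H_i$ promotes only models of $C\cup G_i\cup\cdots\cup G_k$, and orders $C$ as $[S_i,\ldots,S_k]$ does.

The proof is by downward induction, and is trivial for $i=k+1$. After the first two steps the order begins with $C,G_i$. From then on $G_i$ is ahead of $N\setminus C$, so the two formulae mentioning $S_i$ promote nothing in $N\setminus C$. Neither do $N$ and, by induction, $H_{i+1}$.

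Assume that $C^-=C\wedge\neg S_i$ and $C^+=C\wedge S_i$ are both nonempty. The third step promotes $C^-$. The first iteration orders $C^-$ by $[S_{i+1},\ldots,S_k]$ and then promotes $C^+$, which is still ahead of $G_i$. The second iteration orders $C^+$. Its last step promotes $\min(N)$, which leaves the order on $N$ unchanged.

Assume instead that $S_i$ is constant on $C$. Each formula mentioning $S_i$ promotes either $G_i$ or $\min(N)$, and leaves the order on $N$ unchanged. The first run of $H_{i+1}$ orders $C$ as required. The second starts with $S_{i+1},\ldots,S_k$ constant on $\min(N)$, and changes nothing on $N$. This proves the claim.

The required history is $H_1;\,G_k;\ldots;G_1$. It has depth $k$ and $O(k)$ formulae of size $O(s)$. ∎

### Theorem 4

*Proof.* By Theorem 1 there are $K=s^{O(\log s)}$ classes. Apart from the models never promoted, each class comprises the models last promoted at one step. Let $X_1,X_2,\ldots$ be the sets promoted at these steps, latest first. By Lemma 1(d), each is a conjunction of size $O(s)$.

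The $i$-th class is $X_i\wedge\neg X_1\wedge\cdots\wedge\neg X_{i-1}$. The models never promoted are those in no $X_i$. The total size is $O(K^2s)$.

By Corollary 1, depth one produces $2^n$ classes with size $s=2^{\Theta(\sqrt n)}$. That is $s^{\Omega(\log s)}$ levels. ∎

### Lemma 8

*Proof.* History (1) is executed on $N=\neg z$, with $H_{n+1}$ now a single slot whose menu is $y,\neg y$.

Let $H_i$ start when the first class fixes exactly $x_1,\ldots,x_{i-1}$ within $N$. By downward induction on $i$, it promotes only models of that class. It runs $H_{i+1}$ on the $\neg x_i$ half, promotes the still unsplit $x_i$ half, runs $H_{i+1}$ on it, and promotes the first class again.

The slot is thus executed once for each value of $x$, in increasing order. At that moment the first class is $\{(0,x,0),(0,x,1)\}$. The slot decides the order of these two models, and no later step changes it. Its steps promote part of the first class, and all other slots have one formula. All steps are fresh.

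The controller keeps an $n$-bit counter $x$. It writes the initial configuration of a polynomial-space machine for $L$ on input $x$. It then repeats $2^{n^{O(1)}}$ times a circuit for one transition, which leaves halting configurations unchanged. It selects $y$ if the machine has accepted and $\neg y$ otherwise, and increments $x$.

This is a bit program of polynomial size, since exponents are binary. For large $n$, the $2^{n+1}$ models of $z$ provide enough tokens. Lemma 5 gives the required history and the form of its formulae. ∎

### Theorem 5

*Proof.* **Only if.** A lexicographic order $[S_1,\ldots,S_k]$ of size $s$ puts $I$ ahead of $J$ exactly when $\Phi_1$ holds, where $\Phi_{k+1}=\mathsf{false}$ and
$$\Phi_i=\big(S_i(I)\wedge\neg S_i(J)\big)\vee\big((S_i(I)\vee\neg S_i(J))\wedge\Phi_{i+1}\big).$$
This formula has size $O(s)$. If the order is equivalent to that of Lemma 8, substituting $I=(0,x,1)$ and $J=(0,x,0)$ gives a formula for $L$ on inputs of length $n$. A polynomial bound on $s$ gives polynomial-size formulae for $L$.

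**If.** Variables that do not occur in a history do not affect its order and can be ignored. Let $n$ variables remain.

Two models can be compared in polynomial space by following the execution. The procedure stores:

- the loop counters;
- for each formula $F$ of the history, a set of formulae of the history whose conjunction is $\min(F)$;
- the current comparison of the two models.

The conjunctions are updated by Lemma 1(d), checking consistency by enumeration. The comparison is updated by testing which of the two models is promoted.

Hence the number $\rho(I)$ of models strictly behind $I$ is computable in polynomial space. It has $n$ bits. A model $I$ is ahead of $J$ exactly when $\rho(I)>\rho(J)$.

The set of triples $(H,I,i)$ such that bit $i$ of $\rho(I)$ is one for the history $H$ is in PSPACE. By assumption it has polynomial-size formulae. Fixing $H$ and $i$ gives a polynomial-size formula for each bit of $\rho$. These $n$ formulae, most significant first, are an equivalent lexicographic order. ∎

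### Corollary 2

*Proof.* Lemma 8 is applied to parity. A lexicographic order puts $I$ ahead of $J$ exactly when
$$\bigvee_i\Big(S_i(I)\wedge\neg S_i(J)\wedge\bigwedge_{j<i}\big(S_j(I)\vee\neg S_j(J)\big)\Big).$$
An equivalent order of size $s$ and height at most $c$ thus gives a circuit for parity with at most $c+3$ layers and size polynomial in $s$. Håstad's theorem gives the bound. ∎
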